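# BubbleSearch: Certifying Planar Robot Motion with a Nearly Minimal Number of Signed Distance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** One value of a signed distance function (SDF) certifies a ball of free space, called a *bubble*. Which bubbles certify a motion most cheaply depends on obstacles that the robot does not know. We show that, for planar motion, this ignorance costs only logarithmic factors. Consider a static environment of radius $R$ whose SDF can be evaluated exactly. Suppose that $N$ values, chosen in hindsight, prove that a set of positions has clearance $\varepsilon$. In the plane, our deterministic online algorithm proves these positions collision free with $O(N\log^4(R/\varepsilon))$ queries. It needs no gradients and no regularity of the obstacles. For positions in a two-dimensional plane of $\mathbb R^n$, the bound is $O(Nn^2\log^6(nR/\varepsilon))$. We derive a safety filter for differential-drive robots and a planar mapping algorithm with corresponding query bounds. For a known curve in any dimension, we find a bubble corridor with no more bubbles than the best corridor of margin $\varepsilon$. For arbitrary sets in fixed dimension, the number of queries needed is polynomial in $N$ and $\log(R/\varepsilon)$, but from dimension ten on it cannot be nearly linear in $N$.

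## I. Introduction

A robot that accesses its environment through an SDF learns about free space one ball at a time. BubbleCBF [1] turns finitely many such balls into a control barrier function (CBF) for second-order dynamics, without differentiating the SDF. The robot can then move only where bubbles have been placed. Every bubble costs a query and adds constraints to the controller, so the method depends on where the queries are made.

The choice can matter greatly. Suppose a robot follows the wall of a circular room of radius one at distance $\varepsilon$. Querying at the robot's own positions takes order $1/\varepsilon$ bubbles, whereas one query at the center certifies the whole motion. In a cluttered environment, useful centers may lie far from the robot and may have to be located precisely. It is not evident that a robot can find them without first spending many queries on a map.

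We prove that it can when its motion is planar. The starting point is the barrier $r^2-\|q-c\|^2$ of [1], read as a function of the center $c$. When $r$ is the distance from $c$ to the obstacles, this function is concave for every obstacle set. The centers that certify a given position therefore form a convex set, which can be searched using SDF values. The harder task is to choose centers that will also serve future positions. We give a rule under which any one bubble, including those the robot never discovers, can account for only polylogarithmically many positions that need new queries.

Our contributions, all for exact SDF values in a static bounded environment, are the following.

- For positions in a plane, BubbleSearch certifies collision freedom online. Its query count is within a factor $n^2\,\mathrm{polylog}(nR/\varepsilon)$ of the shortest proof of clearance $\varepsilon$, on every instance (Theorem IV.4).
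- In planar environments, this gives a bounded-input safety filter and a mapping algorithm with corresponding query bounds (Section V).
- Beyond planar motion, we treat known curves in any dimension. For arbitrary sets we prove a polynomial upper bound in fixed dimension, and show that its degree must grow with the dimension (Section VI).

## II. Related Work

Bubbles go back to elastic bands [3]. They support trajectory planning [2], [4], [5] and safety filtering [1]. The methods in [2], [4] sample centers away from the path, and [2] measures efficiency by the number of SDF queries. We know of no guarantee comparing these constructions with the smallest possible cover.

Sphere tracing [6] and adaptive collision checking [7] query along the curve being tested. Safety certificates [8] store the bubble at each tested position for later reuse. In the circular room, these choices of centers lose a factor of order $1/\varepsilon$.

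Comparing an algorithm with the shortest proof for the same instance is an established idea. It is used for Lipschitz curves in [9], and a related comparison is made for convex curves in [10]. Our problem can also be read as an online hitting set problem. Dyadic choices of points are familiar there [14], although the sets to be hit are given explicitly. Here they are accessible only through queries and can be very thin.

The convexity of $\|c\|^2-d(c)^2$ is classical [11], as are power diagrams [12]. Voronoi-type cells serve as safe neighborhoods in [13]. Our lower bound hides small modifications of a convex body, in the tradition of [15]. The filter in Section V uses the backup logic of [18], [19]. What we add to that logic is the query bound.

## III. Problem Formulation

Let $\mathcal O\subset\mathbb R^n$, $n\ge2$, be a closed obstacle set with nonempty complement $\Omega$. Write $d(c)=\operatorname{dist}(c,\mathcal O)$. The SDF is $\bar d(c)=d(c)-\operatorname{dist}(c,\Omega)$, so $d=\max\{\bar d,0\}$.

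**Assumption 1.** The environment is static, and $\Omega$ lies in the open ball of known radius $R$ about the origin. A query at any point $c$ returns $\bar d(c)$ exactly.

We count queries, not arithmetic operations. Fix $0<\varepsilon\le R/2$ and put $L=\log(nR/\varepsilon)$. The bubble at $c$ and its *$\mu$-core* are

$$
\mathcal B(c)=\{q:\|q-c\|<d(c)\},\qquad
\mathcal B_\mu(c)=\{q:\|q-c\|\le d(c)-\mu\}.
$$

For a set $K$ of positions, let $N_\varepsilon(K)$ be the least number of bubbles that cover the open $\varepsilon$-neighborhood of $K$. This number limits every method based on SDF values, whether or not it uses bubbles.

**Lemma III.1.** *The least number of SDF values that prove $d\ge\varepsilon$ on $K$ is $N_\varepsilon(K)$. A set of values proves $K\subset\Omega$ if and only if its bubbles cover $K$.*

*Proof.* Covered points are free. If a free point is not covered, adding it to $\mathcal O$ changes none of the queried values. Apply this to $K$ and to its open $\varepsilon$-neighborhood. ∎

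**Problem 1 (Online certification).** Positions, called *requests*, arrive one at a time and may depend on the algorithm's earlier actions. After each request, the stored bubbles must cover it. Let $K$ be the set of all requests, and suppose $N_\varepsilon(K)<\infty$. Make nearly $N_\varepsilon(K)$ queries in total, without advance knowledge of $K$ or $N_\varepsilon(K)$.

A request that is not covered on arrival is a *miss*.

## IV. BubbleSearch

### A. Algorithm Design

For a position $p$, define

$$
F_p(c)=\|c-p\|^2-d(c)^2,\qquad V(p)=\{c:F_p(c)<0\}.
$$

Thus $V(p)\subset\Omega$ is the set of centers whose bubbles contain $p$. One query evaluates $F_p(c)$ for all $p$.

**Lemma IV.1.** *The function $F_p$ is convex. If $p\in\mathcal B_\mu(c)$, then $F_p(c)\le-\mu^2$ and $V(p)$ contains the open ball of radius $\mu/2$ about $c$.*

*Proof.* We have $F_p(c)=\sup_{o\in\mathcal O}(\|c-p\|^2-\|c-o\|^2)$, a supremum of affine functions of $c$. Both factors of
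$$-F_p(c)=(d(c)-\|c-p\|)(d(c)+\|c-p\|)$$
are at least $\mu$, and the first is $2$-Lipschitz in $c$. ∎

We use the following consequence of Protasov's theorem [16].

> For a continuous convex function with oscillation at most $B$ on a cube of dimension $j\ge1$, and for $0<\eta\le B$, a deterministic algorithm finds a point whose value is within $\eta$ of the minimum using $O(j^2\log^2(2jB/\eta))$ function values.

The oscillation of $F_p$ on $[-R,R]^n$ is at most $5nR^2$ for $p\in\Omega$.

Suppose now that all requests lie in a known two-dimensional affine plane $\Pi$. Choose orthonormal coordinates $c=(x,y,z)$, with $z\in\mathbb R^{n-2}$ constant on $\Pi$. Given a margin $\mu>0$, set $\eta=\mu^2/8$ and $\delta=\mu/32$, and define

$$
f_p(x,y)=\min_{z\in[-R,R]^{n-2}}F_p(x,y,z),\qquad
W(p)=\{f_p<0\},\qquad W^-(p)=\{f_p<-\eta\}.
$$

The function $f_p$ is convex, and $W(p)$ is the projection of $V(p)$. Planarity enters through one identity. For $p,p'\in\Pi$,

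$$
F_p-F_{p'}=f_p-f_{p'}\quad\text{is an affine function of }(x,y)\text{ alone}. \tag{1}
$$

A *column test* at $x$ minimizes $F_p$ to accuracy $\eta$ over the slice of $[-R,R]^n$ with first coordinate $x$. A *point test* at $(x,y)$ does the same with both coordinates fixed. Each returns a center, and *succeeds* if its value is negative. A point test succeeds everywhere on $W^-(p)$ and nowhere outside $W(p)$. A column test behaves likewise on the projections of these sets to the $x$-axis.

To *bracket* from a successful coordinate $t_0$, bisect between $t_0$ and $R$ until a success and a failure are within $\delta$ of each other. Do the same toward $-R$, and return the two final successes $\alpha\le t_0\le\beta$. Suppose the test succeeds on an interval $I^-\ni t_0$ and fails outside an interval $I$. Then

$$
[\alpha,\beta]\subset I,\qquad I^-\subset[\alpha-\delta,\beta+\delta]. \tag{2}
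$$

**Algorithm 1: $\mathrm{Cover}_\mu(p)$**

1. Query $p$ and store $\mathcal B(p)$.
2. Using column tests, bracket from the first coordinate of $p$. Call the result $[\alpha,\beta]$.
3. For each $h=\delta,2\delta,4\delta,\ldots$ up to $R$, consider every multiple $x_0$ of $h$ that lies in $[\alpha,\beta]$ within $7h$ of an endpoint. Run a column test at $x_0$. If it succeeds:
   - Using point tests on this column, bracket from the $y$-coordinate of the returned center.
   - Run a point test at the midpoint of that bracket, and store the bubble at the returned center.

BubbleSearch calls $\mathrm{Cover}_\mu$ at every miss, with $\mu=\varepsilon^2/(32R)$.

### B. Query Analysis

An optimal proof may cover some requests with almost no margin. We first show that a margin can be restored cheaply.

**Lemma IV.2 (Restoring the margin).** *Let $N=N_\varepsilon(K)<\infty$ and $\mu=\varepsilon^2/(32R)$. If $K\subset\Pi$, then $K$ is covered by the $\mu$-cores of at most $3N$ bubbles. For arbitrary $K\subset\mathbb R^n$, at most $N+N^{n+1}$ suffice.*

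*Proof.* Let $c_1,\ldots,c_N$ be optimal centers, and put
$$b(q)=\max_i\big(d(c_i)^2-\|q-c_i\|^2\big).$$
On $\Pi$, the function $b(q)+\|q\|^2$ is a maximum of $N$ affine functions. Its epigraph has at most $2N$ vertices, by Euler's formula. Their projections to $\Pi$ are the vertices of a power diagram. Add a bubble at each of them.

Let $p\in K$. If $b(p)>\varepsilon^2/16$, then some $i$ satisfies $d(c_i)-\|p-c_i\|\ge b(p)/(2R)\ge\mu$.

Otherwise, consider $g(q)=b(q)+\|q-p\|^2$ on $\Pi$. It differs from $b(q)+\|q\|^2$ by an affine function, so it is convex and has the same projected vertices. Since $b>0$ on the open $\varepsilon$-ball about $p$, we have $g>\varepsilon^2/16\ge g(p)$ on the circle of radius $\varepsilon/4$ about $p$. The minimizers of $g$ therefore form a nonempty compact face inside this circle. That face contains a vertex $v$. As $d(p)\ge\varepsilon$,
$$d(v)-\|v-p\|\ge\varepsilon/2\ge\mu.$$

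The same argument applies in $\mathbb R^n$, where the epigraph has at most $\binom N{n+1}$ vertices. ∎

The next lemma is the main step. It holds for all centers $c^*$ at once.

**Lemma IV.3 (Few misses in any core).** *Let $0<\mu\le R/2$ and $p_1,\ldots,p_m\in\Pi\cap\mathcal B_\mu(c^*)$. Suppose that, whenever $i<j$, no bubble stored by $\mathrm{Cover}_\mu(p_i)$ contains $p_j$. Then $m=O(\log^2(R/\mu))$, with an absolute constant.*

The proof is in Appendix A. Its idea is as follows. Near the projection of $c^*$, each set $W(p_i)$ resembles a parallelogram. There are $O(\log^2(R/\mu))$ dyadic choices of width and height. Identity (1) prevents two of these sets from crossing, so sets of the same size also have nearly the same slope. A bounded number of stored centers then meets all of them.

**Theorem IV.4 (Nearly optimal certification).** *Let Assumption 1 hold. Suppose the set $K$ of requests lies in a known two-dimensional affine plane, and $N=N_\varepsilon(K)<\infty$. BubbleSearch covers every request, incurs $O(NL^2)$ misses, and stores $O(NL^3)$ bubbles. Its total number of queries is*

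$$
O(NL^4)\ \text{ if } n=2,\qquad O(Nn^2L^6)\ \text{ for general } n.
$$

*All constants are absolute.*

*Proof.* Every request has $d\ge\varepsilon$, so Step 1 covers each miss. By Lemma IV.2, the misses lie in at most $3N$ cores. By Lemma IV.3, each core contains $O(L^2)$ of them, since $\log(R/\mu)=O(L)$.

One call of Algorithm 1 stores $O(L)$ bubbles. It makes $O(L)$ column tests and $O(L^2)$ point tests, each costing $O(n^2L^2)$ queries by [16]. When $n=2$, a point test is a single query. A column test then costs $O(L)$ queries by trisection, because $F_p$ is convex and $O(R)$-Lipschitz on the square. ∎

To certify a given compact planar set, request uncovered points until none remains.

The theorem compares a proof of collision freedom with a proof of clearance $\varepsilon$. When $n=2$, this gap can be made arbitrarily small. For compact $K$ and $0<\theta<\varepsilon$, apply the theorem to the closed $(\varepsilon-\theta)$-neighborhood of $K$, with $\theta$ in place of $\varepsilon$. This proves clearance $\varepsilon-\theta$ with $O(N_\varepsilon(K)\log^4(R/\theta))$ queries.

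## V. Safe Differential-Drive Navigation and Mapping

Let $n=2$ and consider

$$
\dot q=v(\cos\phi,\sin\phi),\qquad \dot v=a,\qquad \dot\phi=\omega,\qquad |a|\le a_{\max},\quad|\omega|\le\omega_{\max}.
$$

At each sampling time, a nominal controller proposes an admissible input for one period. The *proposed curve* is the path obtained by applying this input and then braking to rest with $\omega=0$.

The filter repeatedly picks an uncovered point $p$ of the proposed curve and queries it. It rejects the proposal if $d(p)<2\varepsilon$, and otherwise passes $p$ to BubbleSearch. Once the curve is covered, it accepts the nominal input. After a rejection, the robot continues its last accepted maneuver, or remains at rest if there is none.

**Corollary V.1 (Safety filter).** *Let Assumption 1 hold with $n=2$, and let the robot start at rest in $\Omega$. The filter respects the input bounds and avoids collision for all time. It accepts every proposed curve of clearance at least $2\varepsilon$. Apart from one query per rejection, it makes $O(N_\varepsilon(K)L^4)$ queries over the entire run, where $K$ consists of the points of clearance at least $2\varepsilon$ on the proposed curves.*

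*Proof.* The robot only follows covered curves that end at rest. A rejection requires a point of clearance below $2\varepsilon$. All requests lie in $K$, and $N_\varepsilon(K)\le N_\varepsilon(\{d\ge2\varepsilon\})$, which is finite by compactness. Theorem IV.4 gives termination and the query bound. ∎

Unlike the controller of [1], this is a switching, sampled-data filter. It needs no minimum speed and no condition on bubble overlaps.

The same procedure can map the whole environment. An *$\varepsilon$-map* is a subset of the disc of radius $R$ that contains every point with $\bar d\ge\varepsilon$ and no point with $\bar d\le-\varepsilon$. Let $M_\varepsilon$ be the least number of SDF values of the actual environment such that all environments consistent with them, and with Assumption 1, have a common $\varepsilon$-map. Any mapping algorithm that is always correct makes at least $M_\varepsilon$ queries on this environment.

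**Corollary V.2 (Mapping).** *Under Assumption 1 with $n=2$, a deterministic algorithm computes a $10\varepsilon$-map with $O(M_\varepsilon L^4)$ queries.*

*Proof.* See Appendix B. ∎

## VI. Beyond Planar Motion

A segment or a constant-acceleration arc is planar in any ambient dimension, so Theorem IV.4 applies to it. For a general curve known in advance, we can compete with the best *corridor*, meaning a sequence of bubbles covering consecutive arcs.

**Theorem VI.1 (Corridors in any dimension).** *Let Assumption 1 hold. Suppose a given curve of length $\ell$ in $\mathbb R^n$ can be divided into $m$ consecutive arcs, each contained in the $\varepsilon$-core of a bubble. Without knowing this division, one can find a corridor of at most $m$ bubbles using $O\big(mn^2\log^3(n(R+\ell)/\varepsilon)\big)$ queries.*

*Proof.* Parametrize the curve by arc length. For an arc $A$, the function $F_A=\max_{p\in A}F_p$ is convex and costs one query to evaluate. Test $A$ by minimizing $F_A$ to accuracy $\varepsilon^2/8$. A negative value gives a bubble containing $A$. By Lemma IV.1, the test succeeds whenever $A$ lies in an $\varepsilon/2$-core.

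From the current parameter $s$, test $[s,\ell]$. If this fails, bisect to find $t<t'\le t+\varepsilon/2$ such that $[s,t]$ succeeds and $[s,t']$ fails. Store the bubble for $[s,t]$ and continue from $t$.

Suppose $s$ lies in an arc of the assumed division that ends at $s_j$. Every arc $[s,t'']$ with $t''\le s_j+\varepsilon/2$ lies in an $\varepsilon/2$-core. Hence $t'>s_j+\varepsilon/2$ and $t>s_j$. Each step thus finishes the curve or passes an endpoint of the division. The query bound follows from [16]. ∎

For arbitrary sets, the dependence on clearance remains polylogarithmic, but the dependence on $N$ changes.

**Theorem VI.2 (Arbitrary sets).** *Let Assumption 1 hold and fix $n$. Constants below may depend on $n$.*

1. *All requests in Problem 1 can be covered deterministically with $N_\varepsilon(K)^{O(n^2)}L^{O(n)}$ queries.*
2. *Let $s\ge4$ be even, let $n\ge s(s+1)/2$, and put $\gamma=s/4+1/s$. For infinitely many $k$, there are a compact set $K$ and parameters with $R/\varepsilon\le k^4$ for which the following holds. For every algorithm that knows $K$ and stops only when its bubbles cover $K$, even a randomized one, some environment with $N_\varepsilon(K)\le k$ forces*
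$$\Omega\big(k^\gamma/(\log k)^{\gamma+1}\big)$$
*queries with probability at least $4/5$.*

*Proof.* See Appendix C. ∎

For $n=10$, the exponent in part 2 is $5/4$, and it grows like $\sqrt n$. Some restriction on the requests in Theorem IV.4 is therefore necessary.

## VII. Conclusions

For planar motion and exact SDF values, finding a safety certificate online costs nearly as little as checking the best one with a small additional margin. This holds for every closed obstacle set in a bounded workspace. The corresponding statement for arbitrary sets fails from dimension ten on, and dimensions three through nine remain open. We have not optimized the logarithmic factors, and we do not treat noisy or changing distance fields.

## References

[1] M. Amani, M. Alyaseen, Z. Dai, K. M. B. Lee, N. Atanasov, and J. Cortés, "BubbleCBF: Constructive safety for second-order systems and application to autonomous robot navigation in unknown environments," arXiv:2610.20895, 2026.

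[2] K. M. B. Lee, Z. Dai, C. Le Gentil, L. Wu, N. Atanasov, and T. Vidal-Calleja, "Safe bubble cover for motion planning on distance fields," arXiv:2408.13377, 2024.

[3] S. Quinlan and O. Khatib, "Elastic bands: Connecting path planning and control," *ICRA*, 1993.

[4] Y. Ren et al., "Bubble planner: Planning high-speed smooth quadrotor trajectories using receding corridors," *IROS*, 2022.

[5] S. Fredriksson, A. Saradagi, and G. Nikolakopoulos, "Fast expanding safe circular regions for efficient local path planning," arXiv:2605.16009, 2026.

[6] J. C. Hart, "Sphere tracing: A geometric method for the antialiased ray tracing of implicit surfaces," *The Visual Computer*, vol. 12, 1996.

[7] F. Schwarzer, M. Saha, and J.-C. Latombe, "Adaptive dynamic collision checking for single and multiple articulated robots in complex environments," *IEEE Trans. Robotics*, vol. 21, 2005.

[8] J. Bialkowski, M. Otte, S. Karaman, and E. Frazzoli, "Efficient collision checking in sampling-based motion planning via safety certificates," *Int. J. Robotics Research*, vol. 35, 2016.

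[9] I. Baran and E. D. Demaine, "Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve," *Int. J. Comput. Geom. Appl.*, vol. 15, 2005.

[10] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, "How good is the chord algorithm?" *SIAM J. Comput.*, vol. 45, 2016.

[11] E. Asplund, "Čebyšev sets in Hilbert space," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[12] F. Aurenhammer, "Power diagrams: Properties, algorithms and applications," *SIAM J. Comput.*, vol. 16, 1987.

[13] Ö. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robotics Research*, vol. 38, 2019.

[14] G. Even and S. Smorodinsky, "Hitting sets online and unique-max coloring," *Discrete Appl. Math.*, vol. 178, 2014.

[15] I. Bárány and Z. Füredi, "Computing the volume is difficult," *Discrete Comput. Geom.*, vol. 2, 1987.

[16] V. Yu. Protasov, "Algorithms for approximate calculation of the minimum of a convex function from its values," *Mathematical Notes*, vol. 59, 1996.

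[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] O. Bastani, "Safe reinforcement learning with nonlinear dynamics via model predictive shielding," *ACC*, 2021.

[19] D. R. Agrawal, R. Chen, and D. Panagou, "gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments," *IEEE Trans. Robotics*, vol. 40, 2024.

## Appendix

### A. Proof of Lemma IV.3

Write $c^*=(x^*,y^*,z^*)$. We first examine one call $\mathrm{Cover}_\mu(p)$ with $p\in\Pi\cap\mathcal B_\mu(c^*)$. Let $\ell(x)$ be the length of the vertical chord of $W(p)$ at $x$. This function is concave on the projection of $W(p)$ to the $x$-axis. Lemma IV.1 gives $\ell(x^*)\ge\mu$.

**Step 1: A column near $x^*$ is tested.** Every center within $\mu/4$ of $c^*$ has $p$ in its $\mu/2$-core. Hence $W^-(p)$ contains the disc of radius $\mu/4=8\delta$ about $(x^*,y^*)$. It also contains the projection of $p$, because $d(p)\ge\mu$. By (2),

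$$
\rho:=\min\{x^*-\alpha,\ \beta-x^*\}\ge7\delta.
$$

Choose $h\in\{\delta,2\delta,\ldots\}$ with $3h\le\rho<6h$. Let $x_0$ be the multiple of $h$ nearest to $x^*$, with ties broken downward. Then $x_0$ lies in $[\alpha,\beta]$ within $7h$ of an endpoint, so it is tested. For fixed $c^*$, this column depends only on $h$.

**Step 2: The selected point is well inside its chord.** Write $x_0=(1-t)x^*+tx_e$, with $x_e\in\{\alpha,\beta\}$ and $0\le t\le1/6$. The column at $x_e$ meets $W(p)$. By convexity, the chord $J$ at $x_0$ has length $\ell_0\ge5\mu/6>26\delta$, and it contains a point $u$ with $f_p(u)\le-5\mu^2/6$.

The column test therefore returns a center whose projection lies in $W^-(p)$, and (2) applies to the vertical bracket. For every $v\in J$,

$$
f_p\big(\tfrac15u+\tfrac45v\big)<-\mu^2/6<-\eta.
$$

Thus $W^-(p)$ contains $J$ except for at most $\ell_0/5$ at each end. Each end of the bracket is within $\ell_0/5+\delta<\ell_0/4$ of the corresponding end of $J$. Its midpoint $\xi(p)$ is consequently within $\ell_0/8$ of the midpoint of $J$. Since $1/2-1/5-1/8>1/6$,

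$$
W^-(p)\text{ contains every point of the column within }\ell_0/6\text{ of }\xi(p). \tag{3}
$$

Choose $w\in\{\delta,2\delta,\ldots\}$ with $w\le\ell_0<2w$, and call $(h,w)$ the *type* of $p$. Both entries are at most $2R$, so there are $O(\log^2(R/\mu))$ types. It remains to bound the number of points of one type. All of these use the same column $x_0$.

**Step 3: Selected points of one type are separated.** Let $i<j$, and let $c$ be the center stored above $\xi(p_i)$. The point test gives $F_{p_i}(c)\le f_{p_i}(\xi(p_i))+\eta$. By (1), also

$$
F_{p_j}(c)\le f_{p_j}(\xi(p_i))+\eta.
$$

The left side is nonnegative because $p_j\notin\mathcal B(c)$. Hence $\xi(p_i)\notin W^-(p_j)$, and (3) gives

$$
\|\xi(p_i)-\xi(p_j)\|\ge w/6. \tag{4}
$$

**Step 4: Selected points of one type are close.** For each $p_i$ of this type, join a point of $W(p_i)$ at $x^*-3h$ to one at $x^*+3h$. The resulting segment lies in $W(p_i)$ and is the graph of an affine function $\lambda_i$.

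The column $x_0$ is at least $5h/2$ from both sides of this strip. Concavity of the chord length gives

$$
\ell(x)\le\frac{6h}{5h/2}\,\ell(x_0)<5w\qquad\text{for }|x-x^*|\le3h.
$$

Within the strip, $W(p_i)$ therefore lies within vertical distance $5w$ of its segment. In particular, $|\lambda_i(x^*)-y^*|\le5w$.

Put $g=\lambda_i-\lambda_j$, so that $|g(x^*)|\le10w$. Suppose $|g(x^*+3h)-g(x^*)|>15w$. The values of $g$ at the two sides of the strip then have opposite signs and magnitudes above $5w$. So the two segments cross, and the endpoints of each lie outside the other set.

At both endpoints of segment $i$ we now have $f_{p_i}<0\le f_{p_j}$. By (1), $f_{p_i}-f_{p_j}$ is negative along that entire segment. By symmetry, it is positive along segment $j$. This is impossible at the crossing.

Therefore $|g(x_0)|\le10w+15w/6=12.5w$. Each selected point is within $2w$ of its own segment, so

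$$
\|\xi(p_i)-\xi(p_j)\|\le16.5w.
$$

These points lie on one line. Together with (4), this allows at most $100$ points of each type. ∎

### B. Proof of Corollary V.2

Take an optimal set of $M_\varepsilon$ queries. Associate to each query $c$ the closed disc of radius $|\bar d(c)|$. Call the disc *free* if $\bar d(c)>0$, and *occupied* otherwise. Every such disc touches $\partial\Omega$.

**The optimal discs nearly cover the workspace.** Suppose a point $p$ with $\|p\|\le R-2\varepsilon$ is farther than $2\varepsilon$ from all these discs. We can make the disc of radius $2\varepsilon$ about $p$ either free or occupied without changing any answer. The two resulting environments have no common $\varepsilon$-map, a contradiction. Hence every point of the workspace $\{\|p\|\le R\}$ is within $4\varepsilon$ of an optimal disc.

Put $\rho=2R^2/\varepsilon$. Replace each occupied disc of radius above $\rho$ by the disc of radius $\rho$ internally tangent to it at a contact point $o\in\partial\Omega$. Let $\nu$ be the inward unit normal there. A workspace point $p$ within $4\varepsilon$ of the original disc satisfies

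$$
\|p-o-\rho\nu\|^2\le\rho^2+8\rho\varepsilon+4R^2\le(\rho+5\varepsilon)^2.
$$

We obtain $M_\varepsilon$ *reference discs* that come within $5\varepsilon$ of every workspace point and lie within radius $R'=R+2\rho$ of the origin.

The interiors of the occupied reference discs are free in a second environment,
$$\Omega'=\{\|q\|<R'\}\setminus\overline\Omega.$$
Its distance function is $\max\{0,\min\{-\bar d(q),R'-\|q\|\}\}$, which costs one query. Also, $\log(R'/\varepsilon)=O(L)$.

**The algorithm.** While some workspace point $p$ is farther than $9\varepsilon$ from every stored disc, perform a round. Query $p$ and store its closed disc. Then query each $p'\in\varepsilon\mathbb Z^2$ within $8\varepsilon$ of $p$. If $|\bar d(p')|\ge\varepsilon$, call $\mathrm{Cover}_\varepsilon(p')$ in $\Omega$ or $\Omega'$, according to the sign. A round costs $O(L^2)$ queries.

Charge the round to a reference disc within $5\varepsilon$ of $p$. The points $p$ are $9\varepsilon$-separated, so a disc of radius at most $2\varepsilon$ is charged $O(1)$ times.

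A larger disc contains a point at depth at least $2\varepsilon$ within $7\varepsilon$ of $p$. It therefore contains one of the grid points $p'$ at depth at least $\varepsilon$. This grid point is not covered by any earlier round. By Lemma IV.3, the disc is charged $O(L^2)$ times. The total number of queries is $O(M_\varepsilon L^4)$.

Return the workspace points within $9\varepsilon$ of a stored free disc. A point with $\bar d\le-10\varepsilon$ is excluded. A point with $\bar d\ge10\varepsilon$ is included, because it is within $9\varepsilon$ of some stored disc and that disc cannot be occupied. ∎

### C. Proof of Theorem VI.2

**Part 1.** We use ellipsoidal rounding [17, Ch. 4]. Suppose a convex body $V$ is given by a membership oracle, contains a known ball of radius $r$, and lies in a known ball of radius $R$. With a number of queries polynomial in $n$ and $\log(R/r)$, one can find a point $z$ and a centered ellipsoid $E$ such that
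$$z+E\subset V\subset z+\kappa E,$$
where $\kappa$ depends only on $n$.

Let $\mu=\varepsilon^2/(32R)$. At the $j$-th miss $p_j$, store $\mathcal B(p_j)$. Consider each subset $S\ni p_j$ of the first $j$ misses that is cut out by a closed ball. There are $O(j^{n+1})$ such subsets, since balls have VC dimension $n+1$.

Minimize $F_S=\max_{p\in S}F_p$ to accuracy $\mu^2/2$. If the value found is at most $-\mu^2/2$, then $V(S)=\bigcap_{p\in S}V(p)$ contains a ball of radius of order $\mu^2/R$ about the returned point. In that case, round the closure of $V(S)$ and store the bubble at the resulting center $z$. Each subset costs $L^{O(1)}$ queries.

Fix a $\mu$-core, and let $S_t$ consist of the first $t$ misses in it. The set $S_t$ is processed when its last point arrives. By Lemma IV.1 it passes the test, and $V(S_t)$ contains a ball of radius $\mu/2$.

If another miss occurs in this core, the stored center $z$ lies outside the convex set $V(S_{t+1})$. That set therefore omits at least half of $z+E$, and

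$$
\operatorname{vol}V(S_{t+1})\le\big(1-\tfrac12\kappa^{-n}\big)\operatorname{vol}V(S_t).
$$

Each core thus contains $O(L)$ misses. By Lemma IV.2 there are $O(N^{n+1}L)$ misses in total, where $N=N_\varepsilon(K)$. Summing $O(j^{n+1})L^{O(1)}$ over them proves the bound.

**Part 2.** Identify a subspace of $\mathbb R^n$ with the symmetric $s\times s$ matrices under the Frobenius inner product. Let $\tau>0$ be small, and put
$$j=s/2-1,\qquad e=s/2+1,\qquad \sigma=\tau^{1+2/s}.$$
Then
$$
\sigma^{e/2}=\tau^{\gamma+1},\qquad \tau(\tau/\sqrt\sigma)^j=\tau^\gamma. \tag{5}
$$

Constants $C$ below depend only on $s$. For a uniform unit vector $a\in\mathbb R^s$, any orthonormal coordinates and any $l\le s$,

$$
\Pr\big(|a_i|\le t_i\text{ for all }i\le l\big)\le C\prod_{i\le l}t_i. \tag{6}
$$

Indeed, write $a=g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|\le1$ is independent of $a$. Together with the event in (6), it implies $|g_i|\le t_i$ for all $i\le l$.

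*The base obstacle.* Let $\mathcal O_0$ be the convex hull of the positive semidefinite matrices of trace one and the matrices

$$
\frac{Y-\sigma I}{e-s\sigma},\qquad 0\preceq Y\preceq I,\quad\operatorname{tr}Y=e.
$$

Let $K$ consist of the matrices
$$Q_a=\frac{aa^\top-\tau^2I}{1-s\tau^2},\qquad \|a\|=1.$$
Both sets lie in the trace-one hyperplane. We need two properties.

**(a)** *For each $Q\in\mathcal O_0$, a uniform unit vector $x$ satisfies $x^\top Qx<0$ with probability at most $C\tau^{\gamma+1}$.*

By convexity, $Q$ is a nonnegative combination of a positive semidefinite matrix and a single matrix $Y-\sigma I$. The event implies $x^\top Yx<\sigma$. The largest $e-1$ eigenvalues of $Y$ sum to at most $e-1$, so its $e$-th largest is at least $1/s$. Now apply (6) and (5).

**(b)** *A ball disjoint from $\mathcal O_0$ contains $Q_a$, for uniform $a$, with probability at most $C\tau^\gamma$.*

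We may assume that the ball meets the trace-one hyperplane. Separation within that hyperplane gives a symmetric $X\ne0$ such that $\langle X,\cdot\rangle$ is nonnegative on $\mathcal O_0$ and nonpositive on the section of the ball. It follows that $X\succeq0$. Normalize $\operatorname{tr}X=1$, and order the eigenvalues as $\lambda_1\ge\cdots\ge\lambda_s$.

Take $Y$ to be the projection onto the last $e$ eigenvectors. This shows that their eigenvalues sum to at least $\sigma$. Hence $\lambda_{j+1}\ge\sigma/s$, while $\lambda_1\ge1/s$. If $Q_a$ is in the ball, then $a^\top Xa\le\tau^2$. This forces $|a_1|\le\sqrt s\,\tau$, and $|a_i|\le\sqrt s\,\tau/\sqrt\sigma$ for $2\le i\le j+1$. Again apply (6) and (5).

*A random environment with a short proof.* Draw $k=\lceil C'\tau^{-1}\log(1/\tau)\rceil$ independent uniform unit vectors $x_i$. Put $\rho=8/\tau^2$, $R=3\rho$ and $\varepsilon=\tau^2/2$, and define

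$$
\mathcal O=\{Q\in\mathcal O_0:x_i^\top Qx_i\ge0\text{ for all }i\}\ \cup\ \{q:\|q\|\ge R\}.
$$

For small $\tau$ we have $R/\varepsilon=48\tau^{-4}\le k^4$.

A fixed unit vector $a$ satisfies $|a^\top x_i|\le\tau/4$ with probability at least a constant times $\tau$. Take a union bound over a $\tau/4$-net of the sphere. For large $C'$, with probability at least $9/10$, every unit vector $a$ has an index $i$ with $|a^\top x_i|\le\tau/2$.

For this index, $\langle x_ix_i^\top,Q_a\rangle\le-3\tau^2/4$. Since $\|Q_a\|\le2$,

$$
\|Q_a+\rho x_ix_i^\top\|^2\le\rho^2-12+4\le(\rho-\varepsilon)^2.
$$

The open ball of radius $\rho$ about $-\rho x_ix_i^\top$ avoids $\mathcal O$. The $\varepsilon$-cores at these $k$ centers therefore cover $K$. Thus $N_\varepsilon(K)\le k$ with probability at least $9/10$.

*The short proof is hard to find.* Fix the algorithm's random choices, and run it for at most
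$$T=\big\lfloor\tau^{-\gamma-1}/(10Ck)\big\rfloor$$
queries against the obstacle $\mathcal O_0\cup\{\|q\|\ge R\}$. For small $\tau$ we have $TC\tau^\gamma<1$. By (b), the resulting bubbles do not cover $K$.

For each query, consider its nearest point in $\mathcal O_0$. By (a), all these points remain in $\mathcal O$ with probability at least $1-TkC\tau^{\gamma+1}\ge9/10$. In that event, every answer is the same for $\mathcal O$. Negative values reveal nothing further, since $\mathcal O_0$ has empty interior and the outer wall is fixed.

With probability at least $4/5$, therefore, $N_\varepsilon(K)\le k$ and the algorithm needs more than $T$ queries. Averaging over its random choices gives one environment for which this holds with probability at least $4/5$. Finally, $T$ is at least a constant times $k^\gamma/(\log k)^{\gamma+1}$. ∎
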